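# A Short Proof of Finite-Horizon Universal Approximation by Continuous Complete Memories and Habituation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short, self-contained proof is given of the approximation theorem of Stiles and Ghosh. The theorem states that a complete memory with continuous elements, followed by one layer of exponential units, can approximate any continuous, causal, time-invariant mapping of $[0,1]$-valued sequences, uniformly over any finite time horizon. The original proof relies on the Stone-Weierstrass theorem. The present proof uses no density theorem: one finite cover selects the memory units, and one variance bound, in the manner of Bernstein, controls an explicit output stage. The companion theorem, that habituation is a complete memory, is reduced to setting a parameter equal to zero in a polynomial identity. This argument applies to every nonempty open set of admissible parameters. Continuity of the memory elements is used in the original proof but omitted from its statement. We show that it cannot simply be dropped, and that without it our construction still succeeds whenever arbitrarily accurate approximation is possible.

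**Keywords:** dynamic neural networks, habituation, complete memory, universal approximation, Bernstein polynomials

## 1 INTRODUCTION

A common design for processing time-varying signals has two stages. A bank of memory units summarizes the past of the input, and a static network turns this summary into an output. The basic theoretical question about such a design is which input-output mappings it can approximate.

The question has been studied for many kinds of memory. Boyd and Chua treated linear filters [3], Maass and Sontag treated dynamic synapses [7], and Grigoryeva and Ortega treated linear and state-affine reservoirs [6]. The usual method is to show that the memory distinguishes different inputs, check that the available outputs form an algebra, and invoke the Stone-Weierstrass theorem [12]. The approximation itself then takes place inside the cited theorem. That theorem has several well known proofs, including those of de Branges [5], Brosowski and Deutsch [4], and Ransford [8]. Its connection with positive linear operators is surveyed in [1].

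Stiles and Ghosh [9] applied this method to a memory derived from the habituation model of Wang and Arbib [13]. Given an input $x$, their unit produces the sequence $bx$ defined by $(bx)(0)=1$ and

$$(bx)(t)=(bx)(t-1)+\alpha\tau\bigl(1-(bx)(t-1)\bigr)-\tau\,(bx)(t-1)\,x(t),\qquad t\ge1. \tag{1}$$

Their main theorem establishes approximation for a general class of structures called complete memories. A second theorem, which takes up the larger part of their appendix, places habituation in this class. The theory was developed further in [10] and [11].

This paper proves both theorems from first principles. The underlying ideas are classical. Averaging over coin tosses is Bernstein's proof of the Weierstrass theorem [2]. Mapping a compact set into a cube by means of separating functions is a folklore route to the Stone-Weierstrass theorem. Distinguishing inputs by exponentially weighted averages is familiar from [3] and [7]. Our contribution consists of two shortcuts. First, Bernstein's average can be applied directly to a lookup table of memory readings, so no continuous extension is needed. Second, a rescaled habituation unit is a polynomial in two parameters and is exactly a linear filter when one of them vanishes, so no estimates are needed to distinguish inputs.

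Section 2 gives the definitions and states the two theorems. Section 3 compares the proofs with earlier ones and examines the continuity hypothesis. Section 4 draws conclusions. Complete proofs are in the Appendix.

## 2 APPROXIMATION WITH A COMPLETE MEMORY

### 2.1 General Structure

Let $X$ be the set of sequences $x:\mathbb Z\to[0,1]$ that vanish for $t\le0$, and let $R$ be the set of real sequences indexed by the positive integers. For an integer $\beta\ge0$, the delay $T_\beta:X\to X$ is given by $(T_\beta x)(t)=x(t-\beta)$.

A mapping $M:X\to R$ is *causal* if $(Mx)(t)$ depends only on $x(1),\dots,x(t)$. A causal mapping is *continuous* if, for each $t$, this dependence is continuous on $[0,1]^t$. Continuity in either the uniform or the product topology implies this condition. We call $M$ *time-invariant* if

$$(MT_\beta x)(t)=(Mx)(t-\beta)\qquad\text{for all }x\in X\text{ and }0\le\beta<t. \tag{2}$$

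The definition in [9] also prescribes the output at earlier times, which we shall not need.

Following [9], a set $B$ of mappings from $X$ to $R$ is a *complete memory* if it has four properties.

(i) *Boundedness.* There are constants $a$ and $c$ with $a<(bx)(t)<c$ for all $b\in B$, $x\in X$ and $t\ge1$.

(ii) *Separation.* If $x,y\in X$ differ at some time $s$ with $1\le s\le t$, then $(bx)(t)\ne(by)(t)$ for some $b\in B$.

(iii) *Time-invariance.* Each $b\in B$ satisfies Equation 2.

(iv) *Causality.* Each $b\in B$ is causal.

An *exponential network over $B$* is a mapping whose output at time $t$ is

$$\sum_{j=1}^{p}a_j\exp\left(\sum_{k=1}^{m}c_{jk}(b_{jk}x)(t)\right), \tag{3}$$

where $a_j$ and $c_{jk}$ are real numbers and $b_{jk}\in B$.

### 2.2 Mathematical Properties

The first result is the main theorem of [9], with the continuity that its proof requires made explicit.

**Theorem 1** *Let $B$ be a complete memory whose elements are continuous, and let $f:X\to R$ be continuous, causal and time-invariant. For every $\epsilon>0$ and every positive integer $t_0$, there are elements $b_1,\dots,b_m$ of $B$, a positive integer $N$, and real numbers $a_j$ indexed by $j=(j_1,\dots,j_m)\in\{0,\dots,N\}^m$, such that*

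$$\left|(fx)(t)-\sum_{j}a_j\exp\left(\sum_{k=1}^{m}j_k\,(b_kx)(t)\right)\right|<\epsilon \tag{4}$$

*for all $x\in X$ and all $1\le t\le t_0$.*

The sum in Equation 4 is a special case of Equation 3. All hidden units read the same memory units, and the hidden weights are nonnegative integers.

The proof is in Section 5.1. Its idea is to treat the numbers $\exp((b_kx)(t_0)-c)$ as the biases of $m$ coins. We toss each coin $N$ times, look up an input whose biases are close to the observed frequencies, and report the value of $f$ on that input. The report is usually nearly correct. Its expected value is a polynomial in the biases, and hence an exponential network.

To apply Theorem 1 to habituation, call $(\alpha,\tau)$ *admissible* if $\alpha>0$, $\tau>0$ and $\alpha\tau+\tau<1$.

**Theorem 2** *Let $U$ be a nonempty open set of admissible pairs. The mappings defined by Equation 1 with $(\alpha,\tau)\in U$ are continuous and form a complete memory.*

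The proof is in Section 5.2. Taking $U$ to be the set of all admissible pairs gives Theorem 2 of [9].

## 3 COMPARISON WITH EARLIER RESULTS

### 3.1 Complexity of the Proofs

A proof of Theorem 1 by the usual method is complete only when a proof of the Stone-Weierstrass theorem is attached. Table 1 lists what the standard choices require. All routes share the same short reduction to a single time instant.

**Table 1: Ingredients of a Complete Proof of Theorem 1**

| Route | Ingredients |
|---|---|
| Stone [12] | Polynomial approximation of the absolute value, passage to a lattice, two-point interpolation, and two successive finite covers |
| de Branges [5] | The Hahn-Banach, Riesz representation and Krein-Milman theorems |
| Brosowski and Deutsch [4] | Polynomial cutoff functions, two separation lemmas with a finite cover in each, and a sum over level sets |
| Ransford [8] | A minimal closed set obtained from Zorn's lemma, polynomial cutoff functions, and a patching argument |
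| Folklore | A map into a cube, a continuous extension to the cube, and the Weierstrass theorem in several variables |
| Section 5.1 | One finite cover and one variance bound |

The folklore route is closest to ours. It first builds a continuous function on the cube and then approximates that function. We omit the first task, because Bernstein's estimate is needed only at points of the cube that come from actual inputs, and there a discontinuous table serves equally well.

For Theorem 2, the separation argument of [9] occupies its Equations 20 through 29. It solves the recursion as a sum of products, isolates the last time at which two inputs differ, bounds the remaining terms by geometric series, and takes a double limit. Section 5.2 needs none of these steps. Moreover, the limit in [9] sends $\alpha$ to infinity, whereas the first experiments there draw $\alpha$ and $\tau$ from $[0,0.5]$. Theorem 2 covers that range, with $U=(0,0.5)^2$.

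These comparisons refer to the proofs in [9]. Only the abstracts of the later papers [10] and [11] were consulted.

### 3.2 The Role of Continuity

The statement in [9] does not ask that the elements of $B$ be continuous. Its proof nevertheless applies the Stone-Weierstrass theorem to functions built from them, and that theorem requires continuity. The next result, proved in Section 5.3, shows that the statement is false if read literally. It also shows that our construction covers every case in which the literal conclusion holds.

**Theorem 3**

*(a) There is a complete memory $B$, with discontinuous elements, such that no exponential network over $B$ approximates $(fx)(t)=x(t)$ at time $t=1$ with error less than $1/4$ for all $x\in X$.*

*(b) Let $B$ be any complete memory, let $f$ be continuous, causal and time-invariant, and fix $t_0\ge1$. Suppose that exponential networks over $B$ approximate $f$ at time $t_0$ arbitrarily well, uniformly on $X$. Then, for every $\epsilon>0$, the construction in Step 2 of Section 5.1, with suitable memory units, gives Equation 4 for all $x\in X$ and $1\le t\le t_0$.*

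Habituation is unaffected by this issue, since its units are continuous.

## 4 CONCLUSIONS

Finite-horizon approximation by a complete memory with continuous elements follows from compactness and the variance of a binomial distribution. Completeness of habituation follows from comparing the coefficients of two polynomials. The shorter arguments also give a formula for the output stage and allow the habituation parameters to be confined to any nonempty open admissible set. They do not address efficiency. The construction may use $(N+1)^m$ hidden units, and the compactness step gives no bound on $m$ or $N$.

## 5 APPENDIX

### 5.1 Proof of Theorem 1

It suffices to prove Equation 4 at $t=t_0$. Indeed, by Equation 2, that case applied to the input $T_{t_0-t}x$ is Equation 4 at time $t$. By causality and continuity,

$$F(x)=(fx)(t_0)\qquad\text{and}\qquad q_b(x)=\exp\bigl((bx)(t_0)-c\bigr)$$

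may be regarded as continuous functions on $K=[0,1]^{t_0}$. By property (i), $0<q_b<1$. Let $C=\max_K|F|$, and let $\|\cdot\|$ denote the Euclidean norm.

*Step 1: the memory units.* The set of pairs $(x,y)\in K^2$ with $|F(x)-F(y)|\ge\epsilon/2$ is compact. By property (ii), it is covered by the open sets $\{(x,y):q_b(x)\ne q_b(y)\}$. Choose $b_1,\dots,b_m$ giving a finite subcover, and write $q_k=q_{b_k}$ and $q=(q_1,\dots,q_m)$. On this compact set $\|q(x)-q(y)\|$ has a positive minimum $2\delta$. (If the set is empty, take any one element of $B$ and $\delta=1$.) Thus, for all $x,y\in K$,

$$\|q(x)-q(y)\|<2\delta\quad\Longrightarrow\quad|F(x)-F(y)|<\epsilon/2. \tag{5}$$

*Step 2: the output stage.* Fix an integer $N>Cm/(\epsilon\delta^2)$. For each grid point $z\in\{0,\frac1N,\dots,1\}^m$, choose $y\in K$ with $\|q(y)-z\|<\delta$ and put $G(z)=F(y)$. If there is no such $y$, put $G(z)=0$.

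Given $x\in K$, let $Z=(Z_1,\dots,Z_m)$, where the $NZ_k$ are independent binomial variables with $N$ trials and success probabilities $q_k(x)$. Then

$$\mathbb E\,G(Z)=\sum_{\nu\in\{0,\dots,N\}^m}G(\nu/N)\prod_{k=1}^m\binom N{\nu_k}q_k(x)^{\nu_k}\bigl(1-q_k(x)\bigr)^{N-\nu_k}. \tag{6}$$

This is a polynomial of degree at most $N$ in each $q_k(x)$, with coefficients independent of $x$. Each monomial $\prod_kq_k(x)^{j_k}$ is a constant multiple of $\exp\bigl(\sum_kj_k(b_kx)(t_0)\bigr)$. Hence Equation 6 has the form of the sum in Equation 4.

If $\|Z-q(x)\|<\delta$, then $x$ itself was an eligible choice at the grid point $Z$. So $G(Z)=F(y)$ for some $y$ with $\|q(x)-q(y)\|<2\delta$, and Equation 5 gives $|F(x)-G(Z)|<\epsilon/2$. Otherwise we still have $|F(x)-G(Z)|\le2C$, and by Chebyshev's inequality this case has probability at most

$$\frac{\mathbb E\|Z-q(x)\|^2}{\delta^2}=\sum_{k=1}^m\frac{q_k(x)(1-q_k(x))}{N\delta^2}\le\frac{m}{4N\delta^2}.$$

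Therefore

$$|F(x)-\mathbb E\,G(Z)|\le\frac\epsilon2+\frac{Cm}{2N\delta^2}<\epsilon. \qquad\blacksquare$$

### 5.2 Proof of Theorem 2

Put $r=1-\alpha\tau$. Admissibility becomes $0<\tau<r<1$, and Equation 1 becomes

$$(bx)(t)=1-r+\bigl(r-\tau x(t)\bigr)(bx)(t-1),\qquad (bx)(0)=1. \tag{7}$$

Since $0<r-\tau x(t)\le r$, induction gives $0\le(bx)(t)\le1$, which proves (i). A zero input leaves the state at $1$, so delaying the input delays the whole trajectory, which proves (iii). The value $(bx)(t)$ is a polynomial in $x(1),\dots,x(t)$, which proves (iv) and continuity.

For (ii), observe that $d_x(t)=\bigl(1-(bx)(t)\bigr)/\tau$ satisfies

$$d_x(t)=x(t)+\bigl(r-\tau x(t)\bigr)d_x(t-1),\qquad d_x(0)=0. \tag{8}$$

This recursion defines $d_x(t)$ as a polynomial in $(r,\tau)$ on the whole plane, and

$$d_x(t)\big|_{\tau=0}=\sum_{s=1}^{t}x(s)\,r^{t-s}. \tag{9}$$

Suppose that $(bx)(t)=(by)(t)$ for all parameters in $U$. The map $(\alpha,\tau)\mapsto(r,\tau)$ is a homeomorphism of the half-plane $\tau>0$, so the polynomials $d_x(t)$ and $d_y(t)$ agree on a nonempty open set. They are therefore identical. Setting $\tau=0$ and comparing coefficients in Equation 9 gives $x(s)=y(s)$ for $1\le s\le t$. This proves (ii). $\blacksquare$

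### 5.3 Proof of Theorem 3

(a) Let $\varphi:[0,1]\to[0,1]$ exchange $1/2$ and $1$ and fix every other point. Let $B$ consist of the mappings $(b_ix)(t)=\varphi(x(t-i))$ for integers $i\ge0$. These are bounded, time-invariant and causal. They satisfy (ii) because $\varphi$ is injective, so $B$ is a complete memory.

At time $1$, every $b_i$ with $i\ge1$ has output $0$. The output of an exponential network is therefore $H(\varphi(x(1)))$ for some continuous function $H$. Suppose that $|H(\varphi(u))-u|<1/4$ for all $u\in[0,1]$. Letting $u$ increase to $1$ gives $H(1)\ge3/4$, while $u=1/2$ gives $H(1)<3/4$. This is a contradiction.

(b) Keep the notation of Section 5.1. Continuity of the memory elements was used there only to obtain Equation 5, so it is enough to recover that implication. Choose an exponential network whose error at time $t_0$ is less than $\epsilon/6$, and let $b_1,\dots,b_m$ list its memory units. Since $(b_kx)(t_0)=c+\log q_k(x)$, its output is $H(q(x))$ for a function $H$ that is continuous on the compact cube $[e^{a-c},1]^m$. By uniform continuity, there is a $\delta>0$ such that $H$ changes by less than $\epsilon/6$ between points at distance less than $2\delta$. The triangle inequality now gives Equation 5. $\blacksquare$
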